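# Uniformity Testing for Ranking Data with Pair-Level Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private uniformity testing of rankings over $m$ items against Mallows models with unknown central ranking, when the protected unit is any change of at most $r$ pairwise comparisons in one ranking. For constant error probability and privacy budget $\epsilon_0\le1$, we determine the sample complexity up to absolute constants, for every $r$ and every spread parameter. We do so under central differential privacy (DP) and under local DP with public randomness, where sequential interaction is allowed. At total variation distance $\epsilon\le1/2$, the two answers are
$$\Theta\Big(\frac{\sqrt m}{\epsilon^2}+\frac{m^{1/3}}{\epsilon^{4/3}\lambda^{2/3}}+\frac1{\epsilon\lambda}\Big)\quad\text{and}\quad\Theta\Big(\frac{\sqrt m}{\epsilon^2}+\frac{m}{\epsilon^2\lambda}+\frac{m}{\epsilon^2\lambda^2}\Big),\qquad \lambda=\epsilon_0\Big(1+\frac{m^{3/2}}r\Big).$$
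In this regime, protecting $m^{3/2}$ of the $\binom m2$ pairs already costs as much as protecting the whole ranking. The lower bounds come from a strong data processing inequality for Mallows noise.

## 1 Introduction

Deciding whether a collection of rankings shows any common preference is a basic task in the analysis of ranking data. Busa-Fekete, Fotakis and Zampetakis [8] formulated it as uniformity testing against Mallows models, and gave testers with central and local differential privacy. They ended with two questions. The first asks for lower bounds. Those that they could invoke concern two items, and say nothing about the dependence on $m$. The second asks what happens when individual pairs are protected in place of whole rankings.

The second question calls for different testers. The statistics of [8] are built from comparisons of disjoint pairs, and one change in a ranking flips such a comparison completely. The position of an item is much more stable. It is also unclear how quickly the benefit of weaker protection disappears as more pairs are protected together.

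We answer both questions, for error probability $1/3$ and $\epsilon_0\le1$. Our privacy notion hides any change of at most $r$ pairs. Thus $r=1$ protects single pairs and $r=\binom m2$ is the setting of [8]. Our contributions are the following.

- When the spread parameter satisfies $m\ln(1/\phi)\le1/5$, only an $O(m^2\ln^2\phi)$ fraction of the information in a message about a Mallows sample is information about a uniformly random central ranking. This order is optimal (Section 4).
- We give matching upper and lower bounds under central DP, for every $r$ and $\phi$. For whole rankings, the first two terms in the bound of [8] are necessary, and the third can be reduced by a factor of up to $\sqrt m$. Our optimal tester is efficient for $r\le m^{3/2}$ (Section 5).
- We give matching bounds under local DP with public randomness, for every $r$ and $\phi$. The tester is non-interactive and the lower bound allows sequential interaction. For constant $\epsilon\le1/2$ and $\epsilon_0$, privacy is free up to $r=\Theta(m)$, and its cost then grows linearly in $r$ until $r=\Theta(m^{3/2})$ (Section 6).

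## 2 Related Work

The closest work is [8]. Its companion [7] studies identity testing for Mallows models without privacy. Our privacy notion is an instance of metric privacy [11], and is analogous to the per-attribute privacy studied in [15]. For rankings, Xu, Sun and Cheng studied protection of the rank of one item [22], and aggregation of privatized pairwise comparisons [23]. These works do not treat uniformity testing.

Private mean testing for Gaussian and product distributions was studied by Canonne et al. [9] and Narayanan [20]. The latter determined its sample complexity up to logarithmic factors. Our central rate has the same shape, with $\lambda$ in place of the privacy budget. The coordinates of a ranking are dependent, so those results do not apply directly. Acharya, Sun and Zhang [3] showed how to derive private lower bounds from couplings. We use the dual form of their method, together with Marton's transportation argument [19].

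Our data processing inequality combines two ideas from Euclidean parameter spaces. A subgaussian score bounds Fisher information by mutual information, as shown by Barnes and Özgür [6]. A log-Sobolev inequality for the prior bounds mutual information by Fisher information, as in Aras et al. [5]. We carry out both steps on the symmetric group. Acharya et al. [1] bounded the power of an interactive test through what it learns about the alternative, and random projections were used for distributed Gaussian testing in [2].

## 3 The Mallows Model, Testing and Pair-Level Privacy

**The Mallows Model.** Let $m\ge2$. For $\pi\in\mathbb S_m$, $\pi(a)$ is the position of item $a$, and $d_K$ is the Kendall tau distance. The model $\mathcal M_{\phi,\sigma}$ gives $\pi$ probability proportional to $\phi^{d_K(\pi,\sigma)}$. We write $\mathcal U$ for the uniform distribution and set
$$\beta=\ln(1/\phi),\qquad \mu=\min\{1,\beta m\},\qquad Y_a(\pi)=\frac1m\Big(\pi(a)-\frac{m+1}2\Big).$$
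The parameter called $\mu$ in [8] equals $\tanh(\beta m/16)$, which is within a constant factor of ours. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Uniformity Testing.** Given $\phi\in(0,1)$, a tester receives independent rankings. It must accept $\mathcal U$, and reject every $\mathcal M_{\phi',\sigma}$ with $\phi'\le\phi$, each with probability at least $2/3$. The center $\sigma$ is unknown. This is the problem of [8] with tolerance $\epsilon=d_{TV}(\mathcal M_{\phi,\sigma},\mathcal U)$. By continuity, we may ignore $\phi'=0$.

**Differential Privacy.** Fix an integer $1\le r\le\binom m2$ and $\epsilon_0\in(0,1]$, and put $\lambda=\epsilon_0(1+m^{3/2}/r)$. Two rankings are *$r$-neighbors* if their Kendall distance is at most $r$.

**Definition 1 (Central $r$-pair DP).** *A tester is private if replacing one input ranking by an $r$-neighbor changes the probability of each output by a factor of at most $e^{\epsilon_0}$.*

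In a *sequential protocol*, peer $t$ holds $\pi_t$ and sends one message $Z_t\sim W_t(\cdot\mid\pi_t)$. The mechanism $W_t$ may depend on public randomness and on the earlier messages $Z_{<t}$. For continuous messages, read probabilities as densities and sums as integrals.

**Definition 2 (Local $r$-pair DP).** *A sequential protocol is private if every mechanism that it uses satisfies $W(z\mid\pi)\le e^{\epsilon_0}W(z\mid\pi')$ for all $z$ and all $r$-neighbors $\pi,\pi'$.*

**Basic Estimates.** A function $f$ is *$s$-subgaussian* under $P$ if $\ln\mathbb E_Pe^{t(f-\mathbb E_Pf)}\le s^2t^2/2$ for all real $t$. Its variance is then at most $s^2$, and
$$|\mathbb E_Qf-\mathbb E_Pf|\le s\sqrt{2\,\mathrm{KL}(Q\|P)}\quad\text{for every }Q,\tag{1}$$
$$\mathrm{KL}(Q\|P)\le2s^2\quad\text{if }Q\propto e^fP.\tag{2}$$
Inequality (1) follows from the variational formula for KL. For (2), combine (1) with $\mathrm{KL}(Q\|P)\le\mathbb E_Qf-\mathbb E_Pf$. The next three lemmas are proved in Appendix A.

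**Lemma 3.** *Under every Mallows model, including $\mathcal U$:*

1. *A function that is 1-Lipschitz for $d_K$ is $m^{3/2}$-subgaussian.*
2. *If $f$ changes by at most 1 between $r$-neighbors, then $f=g+h$, where $g$ is $(1/r)$-Lipschitz and $0\le h\le1$. In particular, $f$ is $(1+m^{3/2}/r)$-subgaussian.*

**Lemma 4.** *Under $\mathcal M_{\phi,\sigma}$, there are at least $m/4$ items $b$ such that $\mathbb EY_b\ge c\mu$ and $Y_b$ stochastically dominates $-Y_b$.*

**Lemma 5.** *We have $\mathrm{KL}(\mathcal M_{\phi,\sigma}\|\mathcal U)\le2\beta^2m^3$. If $\epsilon\le1/2$, then $\mu=\Theta(\epsilon/\sqrt m)$.*

Lemma 5 corrects the remark following Theorem 5 of [8]. The rate $O(m^{-1/2})$ stated there holds at fixed $\mu$, and not at fixed total variation distance.

## 4 A Data Processing Inequality for Mallows Models

In all our lower bounds, $\sigma$ is uniformly random and the rankings are independent draws from $\mathcal M_{\phi,\sigma}$. Each ranking on its own is then uniform, so a tester can only exploit the dependence between rankings. Information that passes from one ranking to another crosses the Mallows noise twice, once to reach $\sigma$ and once to leave it. We show that each crossing costs a factor $\mu^2$.

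We condition on the public randomness throughout. The resulting bounds on total variation can be averaged over it.

**Theorem 6.** *If $\beta m\le1/5$, then every sequential protocol, private or not, satisfies*
$$I(\sigma;Z_1,\dots,Z_n)\le C\mu^2\sum_{t=1}^nI(\pi_t;Z_t\mid\sigma,Z_{<t}).$$

Appendix B contains the proof. The factor $\mu^2$ is optimal: by Lemma 4 and Pinsker's inequality, a random sign with mean $Y_1(\pi)$ carries $\Omega(\mu^2)$ information about $\sigma$.

For $n=1$, Theorem 6 gives $I(\sigma;Z)\le C\mu^2I(\pi;Z)$ for every Markov chain $\sigma\to\pi\to Z$. Since $(\sigma,\pi)$ is exchangeable, it also gives
$$I(\pi;Z)\le C\mu^2I(\sigma;Z)\quad\text{for every Markov chain }\pi\to\sigma\to Z.\tag{3}$$

**Corollary 7.** *Let $\beta m\le1/5$.*

1. *For $t\le n$, we have $I(\pi_t;\pi_{<t})\le Cm\min\{\mu^2,n\mu^4\}$. Every tester needs $\Omega(1/(\mu^2\sqrt m))$ samples.*
2. *A sequential tester with $I(\pi_t;Z_t\mid\sigma,Z_{<t})\le\kappa$ for all $t$ needs $\Omega(1/(\mu^2\sqrt\kappa))$ samples.*

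*Proof.* Let $P_0$ and $\bar P$ be the laws of the messages under the null and under the random alternative. A tester requires $d_{TV}(\bar P,P_0)\ge1/3$. Since each $\pi_t$ is marginally uniform, Pinsker's inequality, the chain rule and data processing give
$$\tfrac29\le\mathrm{KL}(\bar P\|P_0)\le\sum_tI(\pi_t;Z_{<t}).$$
For part 1, take $Z_t=\pi_t$. By Lemma 5, each summand is at most $I(\pi_t;\sigma)\le2\mu^2m$. By (3), it is also at most $C\mu^2\cdot2n\mu^2m$. For part 2, (3) and Theorem 6 bound each summand by $Cn\mu^4\kappa$. ∎

## 5 Uniformity Test with Central Pair-Level Privacy

Changing one pair moves $Y(\pi)$ by $2/m$ in the $\ell_1$ norm. We therefore use a statistic that is Lipschitz in this norm. It compares two halves of the sample, so that every item contributes a nonnegative amount to its mean. Define
$$x_n=\sqrt m\,\min\{\mu,\sqrt n\,\mu^2\},\qquad N(s)=\max\Big\{\frac1{(s\mu^2\sqrt m)^{2/3}},\ \frac1{s\mu\sqrt m}\Big\},$$
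so that $nx_n\ge1/s$ if and only if $n\ge N(s)$. The constant $c_1$ below is fixed in Appendix C.

> **Algorithm 1** Central pair-level test (PAIR)
> 1. Take $2n$ samples. Let $S$ and $S'$ be the sums of $Y(\pi_t)$ over the two halves.
> 2. Let $T=\|S+S'\|_1-\|S-S'\|_1$.
> 3. **If** $T+\mathbf{Lap}(4r/(m\epsilon_0))\ge c_1\sqrt m\,nx_n$ **then** Reject **else** Accept.

For $r>m^{3/2}$, PAIR can add too much noise. We then use a second tester, which protects whole rankings. It replaces ranks by logistic order statistics, which turns a Mallows model approximately into a shift of a product distribution. We do not claim that this second tester runs in polynomial time. The better of the two is always optimal.

**Theorem 8.** *For all $m\ge2$, $\phi\in(0,1)$, $1\le r\le\binom m2$ and $\epsilon_0\in(0,1]$, the sample complexity of uniformity testing with central $r$-pair DP is*
$$\Theta\Big(1+\frac1{\mu^2\sqrt m}+\min\Big\{N\Big(\frac{\epsilon_0m^{3/2}}r\Big),\ N(\epsilon_0)+\frac1{\epsilon_0}\Big\}\Big).$$

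The proof is in Appendix C. For whole rankings, the bound is
$$\Theta\Big(\frac1{\mu^2\sqrt m}+\frac1{\mu^{4/3}m^{1/3}\epsilon_0^{2/3}}+\frac1{\mu\sqrt m\,\epsilon_0}+\frac1{\epsilon_0}\Big).$$
Theorem 6 of [8] has the same first two terms, so neither can be improved. Its remaining term $1/(\mu\epsilon_0)$ can be divided by $\min\{\sqrt m,1/\mu\}$.

If $\epsilon\le1/2$, then Lemma 5 gives $N(\epsilon_0)=\Omega(1/\epsilon_0)$. The minimum in Theorem 8 is therefore $\Theta(N(\lambda))$, which yields the formula in the abstract. In this regime, protecting single pairs costs only a constant factor exactly when $\epsilon_0=\Omega(\epsilon\,m^{-7/4})$.

## 6 Uniformity Test with Local Pair-Level Privacy

A peer could add Laplace noise to every coordinate of $Y(\pi)$, but this is wasteful when the noise exceeds the natural variation of a coordinate. Adding coordinates together does not increase the $\ell_1$ sensitivity. We therefore merge the items into about $\lambda^2$ groups, using the random signed sketch of [10], so that the variation of a group matches the noise. The constant $c_2$ is fixed in Appendix D.

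> **Algorithm 2** Local pair-level test (SKETCH), for $r\le m^{3/2}$
> 1. Let $k=\min\{m,\lceil\lambda^2\rceil\}$. Publish a $k\times m$ matrix $A$ whose columns are independent and uniform on $\{\pm e_1,\dots,\pm e_k\}$.
> 2. Each of $2n$ peers sends $AY(\pi_t)$, with independent $\mathbf{Lap}(2r/(m\epsilon_0))$ noise added to each coordinate.
> 3. Let $J$ be the inner product of the average messages of the two halves.
> 4. Run steps 1–3 independently on 30 disjoint groups of peers. **If** $J\ge c_2\mu^2m$ in some run **then** Reject **else** Accept.

For $r>m^{3/2}$, it suffices to report the noisy position of a publicly chosen random item.

**Theorem 9.** *For all $m\ge2$, $\phi\in(0,1)$, $1\le r\le\binom m2$ and $\epsilon_0\in(0,1]$, the sample complexity of uniformity testing by sequential protocols with public randomness and local $r$-pair DP is*
$$\Theta\Big(1+\frac1{\mu^2}\Big(\frac1{\sqrt m}+\frac1\lambda+\frac1{\lambda^2}\Big)\Big).$$
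*A non-interactive protocol attains this bound.*

The proof is in Appendix D. For $\epsilon\le1/2$, protecting single pairs locally costs only a constant factor exactly when $\epsilon_0=\Omega(1/m)$. For constant $\epsilon\le1/2$ and constant $\epsilon_0$, there are three regimes.

| Protected pairs | $r\le m$ | $m\le r\le m^{3/2}$ | $r\ge m^{3/2}$ |
|---|---|---|---|
| Samples | $\Theta(\sqrt m)$ | $\Theta(r/\sqrt m)$ | $\Theta(m)$ |

## 7 Conclusion and Future Work

We determined how the cost of private uniformity testing depends on the number of protected pairs, in the central model and in the sequential local model with public randomness. We did not determine the optimal dependence on the error probability. We also leave open the exact local complexity with private randomness only, or when peers may speak repeatedly. Finally, it would be useful to attain Theorem 8 in polynomial time for $r>m^{3/2}$.

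## References

[1] J. Acharya, C. Canonne, Y. Liu, Z. Sun, H. Tyagi. Interactive inference under information constraints. *IEEE Trans. Inf. Theory*, 2022.

[2] J. Acharya, C. Canonne, H. Tyagi. Distributed signal detection under communication constraints. *COLT*, 2020.

[3] J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. *NeurIPS*, 2018.

[4] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Sharp bounds on the rate of convergence of the empirical covariance matrix. *C. R. Math.*, 2011.

[5] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

[6] L. P. Barnes, A. Özgür. Fisher information and mutual information constraints. arXiv:2102.05802.

[7] R. Busa-Fekete, D. Fotakis, B. Szörényi, M. Zampetakis. Identity testing for Mallows model. *NeurIPS*, 2021.

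[8] R. Busa-Fekete, D. Fotakis, M. Zampetakis. Private and non-private uniformity testing for ranking data. *NeurIPS*, 2021.

[9] C. Canonne, G. Kamath, A. McMillan, J. Ullman, L. Zakynthinou. Private identity testing for high-dimensional distributions. *NeurIPS*, 2020.

[10] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[11] K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. *PETS*, 2013.

[12] P. Diaconis, R. Graham. Spearman's footrule as a measure of disarray. *J. R. Stat. Soc. B*, 1977.

[13] M. Fligner, J. Verducci. Distance based ranking models. *J. R. Stat. Soc. B*, 1986.

[14] F. Gao, J. Quastel. Exponential decay of entropy in the random transposition and Bernoulli–Laplace models. *Ann. Appl. Probab.*, 2003.

[15] B. Ghazi, R. Kumar, P. Manurangsi, T. Steinke. Algorithms with more granular differential privacy guarantees. arXiv:2209.04053.

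[16] J. Hájek, Z. Šidák. *Theory of Rank Tests*. Academic Press, 1967.

[17] C. Külske. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Comm. Math. Phys.*, 2003.

[18] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[19] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.

[20] S. Narayanan. Private high-dimensional hypothesis testing. *COLT*, 2022.

[21] A. Buja, B. Logan, J. Reeds, L. Shepp. Inequalities and positive-definite functions arising from a problem in multidimensional scaling. *Ann. Statist.*, 1994.

[22] S. Xu, W. W. Sun, G. Cheng. Ranking differential privacy. arXiv:2301.00841.

[23] S. Xu, W. W. Sun, G. Cheng. Rate-optimal rank aggregation with private pairwise rankings. arXiv:2402.16792.

# Supplementary Material

## A Proofs of Lemmas 3, 4 and 5

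Take $\sigma$ to be the identity, and let $V_j$ count the items $i<j$ ranked after $j$. These variables determine $\pi$. They are independent, and $\mathbb P(V_j=v)\propto\phi^v$ for $0\le v<j$ [13].

*Proof of Lemma 3.* Changing $V_j$ alone preserves the positions of the items $j+1,\dots,m$ and the relative order of the items $1,\dots,j-1$. Item $j$ moves from some position $p$ to some position $p'$. Each smaller item that it passes shifts by one place among the positions held by $1,\dots,j$. The total displacement is therefore $2|p-p'|\le2m$. Total displacement bounds $d_K$ from above [12], so the bounded differences inequality proves part 1.

For part 2, let $g(\pi)=\min_{\pi'}\{f(\pi')+d_K(\pi,\pi')/r\}$. This function is $(1/r)$-Lipschitz. Since $|f(\pi)-f(\pi')|\le\lceil d_K(\pi,\pi')/r\rceil$, we have $g\le f\le g+1$. Subgaussian parameters add, by Hölder's inequality. ∎

*Proof of Lemma 4.* The model is invariant under reversing both the item labels and the positions. Hence the number of items $i>b$ ranked before $b$ is distributed as $V_{m+1-b}$, and
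$$\mathbb E\pi(b)=b-\mathbb EV_b+\mathbb EV_{m+1-b},\qquad \mathbb EV_j=\frac\phi{1-\phi}-\frac{j\phi^j}{1-\phi^j}.$$
With $\psi(x)=\frac x2\coth\frac{\beta x}2$, this reads $m\,\mathbb EY_b=\psi(b)-\psi(m+1-b)$.

The derivative of $y\coth y$ is positive on $(0,\infty)$, is asymptotic to $2y/3$ at zero, and tends to 1 at infinity. Thus $\psi'(x)\ge c\min\{1,\beta x\}$. It follows that $\mathbb EY_b\ge c\mu$ for the $\lfloor(m+1)/3\rfloor\ge m/4$ items with $b\ge2(m+1)/3$.

For such an item, $-Y_b$ is distributed as $Y_a$, where $a=m+1-b<b$. Exchanging an inverted pair decreases the number of inversions. So $\mathbb P(\pi(b)\le x<\pi(a))\le\mathbb P(\pi(a)\le x<\pi(b))$ for all $x$, which is the required domination. ∎

*Proof of Lemma 5.* The KL bound follows from (2) and Lemma 3. Pinsker's inequality then gives $\epsilon\le\min\{1,\beta m^{3/2}\}\le\mu\sqrt m$.

Under $\mathcal U$, the variable $D=d_K(\pi,\sigma)-m(m-1)/4$ is symmetric and $m^{3/2}$-subgaussian, with variance $m(m-1)(2m+5)/72$. By the Paley–Zygmund inequality, the two events $\{\pm D\ge cm^{3/2}\}$ have a common probability $p\ge c$. Comparing their Mallows probabilities gives $p-\epsilon\le e^{-2c\beta m^{3/2}}(p+\epsilon)$. Hence $\epsilon\ge c\min\{1,\mu\sqrt m\}$.

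Finally, the sum of $Y_b$ over the items of Lemma 4 has mean zero under $\mathcal U$ and mean at least $c\mu m$ under $\mathcal M_{\phi,\sigma}$. Its variance is $O(m)$ under both, by Lemma 3. Chebyshev's inequality gives $\epsilon\ge1-C/(\mu^2m)$. So $\epsilon\le1/2$ forces $\mu\sqrt m\le C$, and the result follows. ∎

## B Proof of Theorem 6

We use two published inequalities. Let $\sigma^{ab}$ be $\sigma$ with items $a$ and $b$ exchanged. The modified log-Sobolev inequality for random transpositions [14] states that, for $g>0$,
$$\mathbb E_{\mathcal U}\Big[g\ln\frac g{\mathbb E_{\mathcal U}g}\Big]\le\frac Cm\sum_{a<b}\mathbb E_{\mathcal U}\Big[\big(g(\sigma)-g(\sigma^{ab})\big)\ln\frac{g(\sigma)}{g(\sigma^{ab})}\Big].\tag{4}$$

The second is concentration under Dobrushin's condition [17]. For a random vector $X$, let $C_{ab}$ be the largest total variation change in the conditional law of $X_a$, given all other coordinates, caused by changing $X_b$. Suppose that the row and column sums of this matrix are at most $1/2$. Then a function that changes by at most $d_j$ when coordinate $j$ changes is $C\|d\|_2$-subgaussian.

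**Lifting a ranking.** Let $p$ be the standard logistic density. Draw $m$ independent variables from $p$, and let $X_a$ be the $\pi(a)$-th smallest. We call $X$ the *lift* of $\pi$. If $\pi\sim\mathcal M_{\phi,\sigma}$, the lift has density proportional to
$$e^{-\beta d_K(\pi(x),\sigma)}\prod_ap(x_a),\tag{5}$$
where $\pi(x)$ is the ranking induced by $x$. Changing $x_b$ multiplies the conditional density of $x_a$ by a factor in $[e^{-2\beta},e^{2\beta}]$. So $C_{ab}\le2\beta$, and Dobrushin's condition holds when $\beta m\le1/5$.

**The discrete score.** Fix $\sigma$, and put
$$D_{ab}(\pi)=d_K(\pi,\sigma^{ab})-d_K(\pi,\sigma),\qquad h_{ab}=\frac{\mathcal M_{\phi,\sigma^{ab}}}{\mathcal M_{\phi,\sigma}}-1=e^{-\beta D_{ab}}-1.$$
The vector $h=(h_{ab})_{a<b}$ has mean zero under $\mathcal M_{\phi,\sigma}$. The function $D_{ab}$ is a sum of signs over at most $2m$ pairs, each containing $a$ or $b$. Hence $|h_{ab}|\le e^{2/5}-1<1/2$. Changing $x_j$ changes $D_{ab}$ by at most 4 if $j\notin\{a,b\}$, and by at most $2m$ otherwise.

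For a unit vector $v$ indexed by pairs, $\langle v,h\rangle$ therefore has differences
$$d_j\le8\beta\|v\|_1+4\beta m\sum_{b\ne j}|v_{jb}|.$$
Since $\|v\|_1\le m$ and $\sum_j(\sum_b|v_{jb}|)^2\le2m$, we get $\|d\|_2^2\le C\beta^2m^3=C\mu^2m$. Applying (1) and maximizing over $v$ yields
$$\|\mathbb E_Qh\|_2^2\le C\mu^2m\,\mathrm{KL}(Q\|\mathcal M_{\phi,\sigma})\quad\text{for every }Q.\tag{6}$$

**The messages.** Let $P_\sigma$ be the law of the messages given $\sigma$. Apply (4) to $g(\sigma)=P_\sigma(z)$ and sum over $z$:
$$I(\sigma;Z_1,\dots,Z_n)\le\frac Cm\,\mathbb E_\sigma\sum_{a<b}\mathrm{KL}(P_\sigma\|P_{\sigma^{ab}}).\tag{7}$$
Let $u^t=\mathbb E[h(\pi_t)\mid\sigma,Z_{\le t}]$. By Bayes' rule,
$$\frac{P_{\sigma^{ab}}(Z_t\mid Z_{<t})}{P_\sigma(Z_t\mid Z_{<t})}=1+u^t_{ab}.$$
We have $\mathbb Eu^t=0$, and $-\ln(1+u)\le-u+u^2$ for $u\ge-1/2$. So the right side of (7) is at most $(C/m)\sum_t\mathbb E\|u^t\|_2^2$.

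Given $\sigma$ and $Z_{<t}$, the ranking $\pi_t$ has law $\mathcal M_{\phi,\sigma}$. Applying (6) to its law given $\sigma$ and $Z_{\le t}$ shows that
$$\mathbb E\|u^t\|_2^2\le C\mu^2m\,I(\pi_t;Z_t\mid\sigma,Z_{<t}).\qquad∎$$

## C Proof of Theorem 8

### C.1 Lower bound

The acceptance probability $f$ of a private tester changes by at most $1-e^{-\epsilon_0}\le\epsilon_0$ when one ranking is replaced by an $r$-neighbor.

Suppose first that $\beta m>1/5$. Any two datasets are connected by at most $nm^2/r$ such replacements, so $n\ge r/(3m^2\epsilon_0)$. Since $\mu>1/5$, the bound in the theorem is $O(1+r/(m^2\epsilon_0))$, and we are done.

Now let $\beta m\le1/5$. Corollary 7 supplies the term $1/(\mu^2\sqrt m)$. Let $f_t(\pi_{\le t})$ be the average of $f$ over independent uniform $\pi_{t+1},\dots,\pi_n$. Under the random alternative, let $Q_t$ be the law of $\pi_t$ given $\pi_{<t}$, and put $K_t=\mathrm{KL}(Q_t\|\mathcal U)$. Corollary 7 gives $\mathbb EK_t\le Cx_n^2$.

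We telescope over $t$ and decompose $f_t(\pi_{<t},\cdot)/\epsilon_0$ by Lemma 3. Using (1) for the Lipschitz part, Pinsker's inequality for the bounded part, and then Jensen's inequality,
$$\begin{aligned}\frac13&\le\sum_t\mathbb E\big|\mathbb E_{Q_t}f_t(\pi_{<t},\cdot)-\mathbb E_{\mathcal U}f_t(\pi_{<t},\cdot)\big|\\&\le\epsilon_0\sum_t\mathbb E\Big[\frac{m^{3/2}}r\sqrt{2K_t}+\min\{1,\sqrt{K_t}\}\Big]\le C\epsilon_0\Big(\frac{m^{3/2}}r\,nx_n+n\min\{1,x_n\}\Big).\end{aligned}$$
One of the last two terms contributes at least $1/6$. If it is the first, then $n=\Omega(N(\epsilon_0m^{3/2}/r))$. If it is the second, then $n=\Omega(N(\epsilon_0)+1/\epsilon_0)$.

### C.2 Analysis of PAIR

Changing one pair changes $T$ by at most $4/m$, so PAIR is private. Lemma 3 and the Efron–Stein inequality give $\mathbb V[T]\le32nm$ under every Mallows model. Under the null, $\mathbb ET=0$ by symmetry.

For the alternative, we use the classical representation (cf. [21])
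$$|x+y|-|x-y|=2\int_0^\infty\chi_t(x)\chi_t(y)\,dt,\qquad\chi_t(x)=\operatorname{sgn}(x)\,\mathbb I\{|x|>t\}.$$
Let $[x]_L$ denote $x$ clipped to $[-L,L]$. For every $L>0$, the contribution of item $b$ to $\mathbb ET$ is
$$2\int_0^\infty(\mathbb E\chi_t(S_b))^2\,dt\ge\frac2L\big(\mathbb E[S_b]_L\big)^2\ge0.\tag{8}$$

Take an item from Lemma 4, with mean $\nu\ge c\mu$, and let $L=1+\sqrt n+n\nu$. Draw independent pairs $y_t\ge y_t^-$, whose components are distributed as $Y_b$ and $-Y_b$. Then
$$2\,\mathbb E[S_b]_L=\mathbb E\Big[\sum_ty_t\Big]_L-\mathbb E\Big[\sum_ty_t^-\Big]_L.$$
Replace $y_t^-$ by $y_t$, one index at a time. No replacement decreases the clipped sum. The other $n-1$ terms have a sum with mean at most $n\nu$ in absolute value and variance at most $n/4$. That sum lies in $[-L+1,L-1]$ with probability at least $3/4$, independently of the pair being replaced. Each replacement thus gains at least $\frac34\cdot2\nu$ in expectation.

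Hence $\mathbb E[S_b]_L\ge3n\nu/4$, and (8) is at least $cn\min\{\nu,\sqrt n\,\nu^2\}$. Summing over items gives $\mathbb ET\ge2c_1\sqrt m\,nx_n$ for an absolute constant $c_1$.

By Chebyshev's inequality, PAIR succeeds once $nx_n\ge C(\sqrt n+r/(m^{3/2}\epsilon_0))$. This holds for
$$n\ge C\Big(\frac1{\mu^2\sqrt m}+N\Big(\frac{\epsilon_0m^{3/2}}r\Big)\Big).$$
Without the Laplace noise, the first term suffices.

### C.3 A tester that protects whole rankings

The first claim is a quantitative form of the classical link between rank sums and logistic shifts [16].

**Claim 10.** *Let $\beta m\le1/5$ and $\theta_a=\beta(\sigma(a)-\frac{m+1}2)$. Let $P$ be the law of the lift of $\pi\sim\mathcal M_{\phi,\sigma}$, and let $Q$ have density $\prod_ap(x_a-\theta_a)$. Then $\|\theta\|_2=\Theta(\mu\sqrt m)$ and $d_{TV}(P,Q)\le C(\mu+\mu^2\sqrt m)$.*

*Proof.* We have $\|\theta\|_2^2=\beta^2m(m^2-1)/12$. Take $\sigma$ to be the identity. The function $y(x)=\tanh(x/2)$ equals both $-p'(x)/p(x)$ and $2\int_{-\infty}^xp-1$. Thus
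$$R(x,x')=\operatorname{sgn}(x'-x)-y(x')+y(x)$$
is bounded by 1 and has mean zero under $p$ in each argument. Also,
$$\ln\frac{p(x-\theta_a)}{p(x)}=\theta_ay(x)+e_a(x),\qquad|e_a|\le\theta_a^2/4.$$
Writing $d_K(\pi(x),\sigma)=\frac12\sum_{a<b}(1-\operatorname{sgn}(x_b-x_a))$ in (5) gives
$$\frac{dP}{dQ}\propto e^G,\qquad G=\frac\beta2\sum_{a<b}R(x_a,x_b)-\sum_ae_a(x_a).$$

Let $G_a$ collect the terms that involve $x_a$, so that $|G_a|\le1$. The conditional law $P(\cdot\mid x_{-a})$ is proportional to $e^{G_a}Q_a$. Its $\chi^2$ divergence from $Q_a$, and hence its KL divergence, is at most $C\,\mathbb E_{Q_a}G_a^2$. Tensorization of entropy for the product measure $Q$ gives
$$\mathrm{KL}(P\|Q)\le C\sum_a\mathbb E_{x_a\sim Q_a}\mathbb E_{x_{-a}\sim P}\,G_a^2.$$

By (5), the density of $x_b$ given any set of other coordinates is within a factor $e^{\mu}$ of $p$. Fix the value substituted for $x_a$, and reveal the other coordinates in order. Each of the $m-1$ terms $R$ in $G_a$ has conditional mean $O(\mu)$. Subtracting these means leaves a martingale, so the sum of these terms has second moment $O(m+\mu^2m^2)$. Therefore
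$$\mathrm{KL}(P\|Q)\le Cm(\beta^2m+\mu^4)=C(\mu^2+\mu^4m),$$
and Pinsker's inequality finishes the proof. ∎

We next need statistics of bounded sensitivity that detect a logistic shift. The first is a maximum over subsamples, in the spirit of the Lipschitz extensions used in [9, 20]. Let $\Xi$ be an $n\times m$ matrix of independent logistic variables, with rows $\xi_i$. We write $\Xi+\theta$ for the matrix with rows $\xi_i+\theta$.

**Claim 11.** *For $n,m\ge C$, there are functions $F_1,F_2$ of an $n\times m$ matrix, each changing by at most 4 when one row changes, with the following property. For every $\theta$, with $\alpha=\|\theta\|_2$,*
$$\max_{j}\big\{\mathbb EF_j(\Xi+\theta)-\mathbb EF_j(\Xi)\big\}\ge cn\min\{1,\alpha,\alpha^2\sqrt{n/m}\}-C\sqrt n.$$

*Proof.* Both functions will be even. It suffices to show, for some $j$ and with probability at least $1/2$, that
$$\max_{\zeta=\pm1}F_j(\Xi+\zeta\theta)-F_j(\Xi)\ge cn\min\{1,\alpha,\alpha^2\sqrt{n/m}\}.\tag{9}$$
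Indeed, one fixed sign then achieves this gain with probability at least $1/4$. The gain has variance $O(n)$ by bounded differences, so its mean is at least the right side minus $O(\sqrt n)$. By symmetry, both signs give the same mean.

We use the following result of [4]. The empirical covariance of $M\ge d$ independent isotropic log-concave vectors in $\mathbb R^d$ is within $C\sqrt{d/M}$ of the identity in operator norm, with probability at least $1-2e^{-c\sqrt d}$. Let $v_0$ be the logistic variance. Apply this result to the columns of $\Xi$ if $n\le m$, and to the rows otherwise. With probability at least $0.9$,
$$\|\Xi\Xi^\top-v_0mI\|\le C(n+\sqrt{nm}).\tag{10}$$
Put $g=\Xi\theta$ and $t=\gamma\min\{\sqrt{n/m},1/\alpha\}$, where the small constant $\gamma$ is chosen below.

**The function $F_1$, used when $t<1$.** Let $\tau=C'(n+\sqrt{nm})$ for a large constant $C'$, and define
$$H(X)=I+\frac{XX^\top-v_0mI}\tau,\qquad q_E(X)=\sup_{\operatorname{supp}u\subseteq E}\{2\langle\mathbf 1,u\rangle-u^\top H(X)u\},$$
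$$F_1(X)=\max_{E\subseteq[n]}\{4|E|-q_E(X)\}.$$
The quantity $q_E\in[0,\infty]$ increases with $E$ and depends only on the rows in $E$. Restricting the maximum to sets that avoid row $i$ therefore lowers it by at most 4. This proves the sensitivity bound.

With probability at least $1/2$, we have $\frac12I\preceq H(\Xi)\preceq\frac32I$ and $\|g\|_2^2\le10v_0n\alpha^2$. Then $\frac23|E|\le q_E(\Xi)\le2|E|$ for all $E$, and so $F_1(\Xi)\ge2n$. A maximizing set $E$ thus has $|E|\ge n/2$ and $q:=q_E(\Xi)\ge n/3$.

Restrict $H=H(\Xi)$, $g$ and $\mathbf 1$ to $E$, so that $q=\mathbf 1^\top H^{-1}\mathbf 1$. Let $w=\zeta H^{-1}g/\tau$, with the sign chosen so that $\langle\mathbf 1,w\rangle\ge0$. For $u$ supported on $E$ and $\ell=\langle\mathbf 1,u\rangle$,
$$u^\top H(\Xi+\zeta\theta)u=(u+\ell w)^\top H(u+\ell w)+\ell^2\Big(\frac{\alpha^2}\tau-w^\top Hw\Big)\ge\ell^2\Big(\frac1q+\frac{\alpha^2}{2\tau}\Big).$$
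Here we used the Cauchy–Schwarz inequality for the first term, and $w^\top Hw\le2\|g\|_2^2/\tau^2\le\alpha^2/(2\tau)$ for the second. Keeping the same set $E$ gives
$$F_1(\Xi+\zeta\theta)-F_1(\Xi)\ge q-\Big(\frac1q+\frac{\alpha^2}{2\tau}\Big)^{-1}\ge cn\min\{1,\alpha^2,\alpha^2\sqrt{n/m}\}.$$
When $t<1$, this is at least $cn\min\{1,t\alpha^2\}$, which proves (9).

**The function $F_2$, used when $t\ge1$.** Now $n\ge m$ and $\alpha\le\gamma$. For an even function $\omega\ge0$, the symmetry of the rows and the Rademacher contraction inequality [18, Theorem 4.12] give
$$\mathbb E\sup_{\|v\|_2\le1}\Big|\sum_i\omega(\xi_i)\sin\langle v,\xi_i\rangle\Big|\le2\,\mathbb E\Big\|\sum_i\omega(\xi_i)\xi_i\Big\|_2\le2\sqrt{n\,\mathbb E[\omega(\xi_1)^2\|\xi_1\|_2^2]}.$$
Apply this with $\omega=1$, and with $\omega(\xi_i)=\omega_i:=1-\cos(tg_i)\le t^2g_i^2/2$. We have $\mathbb Eg_i^8\le C\alpha^8$ and $\mathbb E\|\xi_i\|_2^4\le Cm^2$. By Markov's inequality and (10), there is an absolute constant $B$ such that, with probability at least $1/2$, for all $\|v\|_2\le1$,
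$$\|\Xi\|^2\le Bn,\quad\Big|\sum_i\sin\langle v,\xi_i\rangle\Big|\le B\sqrt{nm},\quad\Big|\sum_i\omega_i\sin\langle v,\xi_i\rangle\Big|\le Bt^2\alpha^2\sqrt{nm}.\tag{11}$$
For a small constant $\rho$, let $L=B\rho^{-2}\sqrt{nm}$ and
$$F_2(X)=\max_{\|v\|_2\le1}\Big\{\sum_i\sin\langle v,X_i\rangle-L\|v\|_2^2\Big\}.$$
Its sensitivity is at most 2.

Assume (11), and take $\gamma\le\rho\le1/2$. Since $F_2\ge0$, a maximizer $v$ for $\Xi$ has $\|v\|_2\le\rho$. Put $y_i=\langle v,\xi_i\rangle$, $b=\langle v,\theta\rangle$ and $h=t\alpha^2$. Then $t\alpha\le\rho$, $h\le\rho$ and $|b|\le\rho\alpha$.

For the data $\Xi+\zeta\theta$, use the feasible vector $v+\zeta t\theta$. Averaging over $\zeta$, the gain over $F_2(\Xi)$ is at least
$$\sum_i[\sin(y_i+h)-\sin y_i]\cos(b+tg_i)+\sum_i\sin y_i\,[\cos(b+tg_i)-\cos(tg_i)]-\sum_i\omega_i\sin y_i-Lth.$$
We bound these terms using (11).

- By the mean value theorem and $\cos x\cos y\ge1-(x^2+y^2)/2$, the first sum is at least $nh(1-2(B+1)\rho^2)$.
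- The second sum has absolute value at most $\sum_i|b|(|b|+t|g_i|)\le nh(\rho^2+\rho\sqrt B)$, because $t\ge1$.
- The last two terms have total absolute value at most $2Lth\le2B\rho^{-2}\gamma\,nh$.

Choosing first $\rho$ and then $\gamma$ small enough makes the gain at least $nh/2$. This proves (9). ∎

We now construct a tester that protects whole rankings and uses $O(n)$ samples, where
$$n=\Big\lceil C_0\Big(\frac1{\mu^2\sqrt m}+N(\epsilon_0)+\frac1{\epsilon_0}\Big)\Big\rceil.$$
If $m$ is at most a constant $m_0$, PAIR with $r=\binom m2$ already does this. Otherwise, we run three private tests on disjoint samples, each with error at most $1/10$, and reject if any of them rejects. Let $\mu'\ge\mu$ be the parameter of the actual alternative, and let $c_0\le1/5$ be a small constant.

**Alternatives with $\mu'\ge c_0m^{-1/4}$.** By Appendix C.2, the noiseless version of PAIR detects all these alternatives with a constant number of samples. The first test runs it on $\lceil C/\epsilon_0\rceil$ batches and adds $\mathbf{Lap}(1/\epsilon_0)$ to the number of rejections. It rejects if the result exceeds half the number of batches.

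**Alternatives with $\mu'<c_0m^{-1/4}$.** Let the rows of $X$ be independent lifts of $n$ rankings. Under the null, $X$ is distributed as $\Xi$. Under the alternative, couple the rows using Claim 10 and apply Claim 11. For some $j$,
$$\mathbb EF_j(X)-\mathbb EF_j(\Xi)\ge cnx'-C\sqrt n-Cn(\mu'+\mu'^2\sqrt m),\qquad x'=\min\{1,\mu'\sqrt m,\mu'^2\sqrt{nm}\}.$$
The quantity $\sqrt n\,x'$ is large when $C_0$ is large, and
$$\frac{\mu'+\mu'^2\sqrt m}{x'}\le\max\Big\{c_0+c_0^2,\ \frac1{\sqrt m}+c_0,\ \frac1{\mu\sqrt{nm}}+\frac1{\sqrt n}\Big\}.$$
Choose $c_0$ small, and then $m_0$ and $C_0$ large. The difference of means is then at least $\Gamma=c'n\min\{1,x_n\}$, with $c'$ independent of $C_0$.

For $j=1,2$, the remaining tests reject if
$$F_j(X)+\mathbf{Lap}(4/\epsilon_0)\ge\mathbb EF_j(\Xi)+\Gamma/2.$$
They are private, because each ranking affects one row. The left side has standard deviation $O(\sqrt n+1/\epsilon_0)$, which is an arbitrarily small fraction of $\Gamma$ when $C_0$ is large. Chebyshev's inequality completes the proof of Theorem 8. ∎

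## D Proof of Theorem 9

Let $\eta=m^{-1/2}+\lambda^{-1}+\lambda^{-2}$.

### D.1 Upper bound

Suppose that $r>m^{3/2}$, so that $\lambda=\Theta(\epsilon_0)$. For a public random item $a$, each peer sends $Y_a+\mathbf{Lap}(1/\epsilon_0)$. The mean message is zero under the null. Under any alternative, it is at least $c\mu$ with probability at least $1/4$ over $a$, by Lemma 4. A constant number of independent runs, with $O(1/(\mu^2\epsilon_0^2))$ peers each, suffices.

Now let $r\le m^{3/2}$. SKETCH is private, because $AY$ changes by at most $2r/m$ in the $\ell_1$ norm between $r$-neighbors. Its noise scale is $s=2r/(m\epsilon_0)\le4\sqrt m/\lambda$.

Let $\nu$ and $\Sigma_Y$ be the mean and covariance of $Y$. Given $A$, a message has mean $A\nu$ and covariance $\Sigma=A\Sigma_YA^\top+2s^2I$. Expanding over the independent columns of $A$ shows that, for fixed $x,y$,
$$\mathbb E\langle Ax,Ay\rangle=\langle x,y\rangle,\qquad\mathbb V\langle Ax,Ay\rangle\le\frac2k\|x\|_2^2\|y\|_2^2.\tag{12}$$

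Let $\bar Y,\bar Y'$ be independent copies of $Y-\nu$. For $y\in[-1,1]^m$, the function $\langle y,Y\rangle$ is $(2/m)$-Lipschitz, so Lemma 3 gives $\mathbb E\langle\bar Y,\bar Y'\rangle^2\le4m$. By (12),
$$\mathbb E\|A\Sigma_YA^\top\|_F^2=\mathbb E\langle A\bar Y,A\bar Y'\rangle^2\le4m+\frac{2m^2}k.$$
Under the null and under every alternative, it follows that
$$\mathbb E\|\Sigma\|_F^2\le Cm^2\Big(\frac1k+\frac k{\lambda^4}\Big)\le Cm^2\eta^2.$$

Given $A$, the statistic $J$ has mean $\|A\nu\|_2^2$ and variance at most
$$\frac{\|\Sigma\|_F^2}{n^2}+\frac{2\|\Sigma\|_F\|A\nu\|_2^2}n.$$
Under the null, $\nu=0$. Under an alternative, Lemma 4 gives $\|\nu\|_2^2\ge4c_2\mu^2m$ for an absolute constant $c_2$. By (12) and the Paley–Zygmund inequality, $\|A\nu\|_2^2\ge2c_2\mu^2m$ with probability at least $1/12$.

Take $n\ge C\eta/\mu^2$ with $C$ large. By Markov's and Chebyshev's inequalities, one run reaches the threshold with probability at most $1/100$ under the null, and at least $1/20$ under an alternative. With 30 runs, both error probabilities are below $1/3$.

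### D.2 Lower bound

For every private mechanism $W$ and every possible message $z$, Lemma 3 shows that $\ln W(z\mid\cdot)$ is $\lambda$-subgaussian under every Mallows model.

**The case $\lambda\ge1$.** If $\beta m>1/5$, the claimed bound is $\Omega(1)$. Otherwise, the law of $\pi_t$ given $\sigma$ and $Z_{\le t}$ is proportional to $W_t(Z_t\mid\cdot)\,\mathcal M_{\phi,\sigma}$. So (2) gives $I(\pi_t;Z_t\mid\sigma,Z_{<t})\le2\lambda^2$. The two parts of Corollary 7 now yield
$$n=\Omega\Big(\frac1{\mu^2\sqrt m}+\frac1{\mu^2\lambda}\Big)=\Omega(\eta/\mu^2).$$

**The case $\lambda<1$.** Let $(Kw)(\sigma)=\mathbb E_{\mathcal M_{\phi,\sigma}}w$. For every function $w$,
$$\mathbb V_{\mathcal U}[Kw]\le C\mu^2\,\mathbb V_{\mathcal U}[w].\tag{13}$$
For $\beta m>1/5$, this follows from Jensen's inequality. Otherwise, center $w$ and let $Z$ be a random sign with conditional mean $uw(\pi)$. As $u\to0$,
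$$I(\pi;Z)=\tfrac{u^2}2\mathbb V[w]+o(u^2),\qquad I(\sigma;Z)=\tfrac{u^2}2\mathbb V[Kw]+o(u^2),$$
so (13) follows from Theorem 6.

Draw the messages from the null law $P_0$, and draw an independent uniform $\sigma$. Put
$$w_t=\frac{W_t(Z_t\mid\cdot)}{\mathbb E_{\mathcal U}W_t(Z_t\mid\cdot)},\qquad\ell_t=(Kw_t)(\sigma).$$
The function $\ln w_t$ is $\lambda$-subgaussian under $\mathcal U$ with nonpositive mean, so $\mathbb V_{\mathcal U}[w_t]\le e^{2\lambda^2}-1\le7\lambda^2$. By (13),
$$v:=\sum_t\mathbb E(\ell_t-1)^2\le Cn\mu^2\lambda^2.$$

Given $\sigma$, the variables $\ell_t-1$ are martingale differences, and $dP_\sigma/dP_0=\prod_t\ell_t$. Moreover,
$$\Big(1-\prod_t\ell_t\Big)_+\le\Big|\sum_t(\ell_t-1)\Big|+4\sum_t(\ell_t-1)^2.$$
Indeed, if some $\ell_t<1/2$, the right side exceeds 1. Otherwise, use $1-x\le-\ln x$ for the product and $-\ln(1+u)\le-u+u^2$ for each factor. Taking expectations,
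$$\frac13\le\mathbb E_\sigma\,d_{TV}(P_\sigma,P_0)\le\sqrt v+4v.$$
Thus $n=\Omega(1/(\mu^2\lambda^2))=\Omega(\eta/\mu^2)$. ∎
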